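# Random matrix theory and the comparison of populations: how many populations determine a perturbation of order $k$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $L$ independent estimated covariance matrices $P^{1/2}W_\ell P^{1/2}$ of dimension $m$, where the $W_\ell$ are invariant under rotation and $P$ is a perturbation of the identity of order $k$. Mariétan and Morgenthaler compare two such matrices through their isolated eigenvalues and eigenvectors, and show that these statistics behave as if $k$ were $1$. We ask whether $P$ itself can be recovered, and whether the answer depends on $k$.

Suppose that the spectra of the $W_\ell$ are unknown, with spacings bounded below by a multiple of $1/m$ and of total variation at most $\varepsilon\in[1/m,1]$. We prove that the minimax error for $P$ in operator norm is of order $\varepsilon$ if $L>k$, and of order $1$ if $L<k$. The spikes may be equal or undetectable. For $L>k$ we obtain a test of equality that never rejects falsely and detects differences of order $\varepsilon$. When the spectra are known, $P$ can be recovered exactly if and only if $(L-k)(m-1)+(k-1)(k-2)/2>0$.

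## 1. Introduction

Random matrix theory describes the effect of a finite rank perturbation on a large matrix. A sufficiently strong spike creates an isolated eigenvalue, whose eigenvector keeps a positive angle with the true direction. A weaker spike creates none (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011). Inference about spikes usually rests on these leading eigenpairs, as in Bao et al. (2022), Fan et al. (2024) and Xu, Wen and Feng (2026). For Gaussian data, Onatski, Moreira and Hallin (2013) prove that a weak spike cannot be detected with vanishing error. For rotationally invariant noise from a trace ensemble, Barbier et al. (2024) use the replica method to compute the optimal error for one spike with a known prior.

Mariétan and Morgenthaler (2020a, 2020b) compare two populations in a wider model, where the noise has Haar eigenvectors and any bounded spectrum. Their limit laws treat this spectrum as known, but use only a few averages of it. Their invariance theorems reduce a detectable perturbation of order $k$ to $k$ perturbations of order $1$. This suggests a question about the model itself. How many populations are needed to determine the perturbation, and is that number also invariant in $k$?

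We show that, for smooth noise spectra, each spike costs one population. Whitening by the true perturbation restores a smooth spectrum. Whitening by a wrong one displaces almost every eigenvalue irregularly. Each population therefore imposes about $m$ constraints on about $km$ unknowns. The main work is to prove this uniformly over the wrong perturbations and at every scale.

Several ingredients are classical. For order $1$, the spectra before and after the perturbation give the squared coordinates of the spike (see Denton et al., 2022), and the Jacobian of a rank one update is explicit (see Forrester, 2022). With known spectra, the case $k=1$ is thus a phase retrieval problem. Our count of dimensions follows the method of Balan, Casazza and Edidin (2006) for that problem. Combining a small ball estimate with a net is standard in geometric functional analysis. To our knowledge, the threshold in the number of populations, the rate for unknown spectra, and the underlying small ball estimate (Theorem 4.1) are new.

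Section 2 gives the procedure and its properties. Section 3 states the main theorems and Section 4 the tools. The proofs are in Appendix A.

## 2. Statistical test

### 2.1 Hypotheses

Fix integers $k,L\ge1$ and a constant $K\ge4$.

**Assumption 2.1.** We observe
$$\hat\Sigma_\ell=P_\ell^{1/2}W_\ell P_\ell^{1/2},\qquad W_\ell=O_\ell\Lambda_\ell O_\ell^\top,\qquad \ell=1,\dots,L.$$
The $O_\ell$ are independent Haar orthogonal $m\times m$ matrices. The $\Lambda_\ell$ are positive diagonal matrices, identified with their decreasing diagonals.

Random spectra independent of the $O_\ell$ are covered by conditioning. We do not normalize the trace.

**Definition 2.1.** The set $\mathcal P$ consists of the perturbations
$$P=I+\sum_{s=1}^k(\theta_s-1)u_su_s^\top,\qquad 1+1/K\le\theta_s\le K,$$
with orthonormal $u_s$. The $\theta_s$ need be neither distinct nor detectable.

**Definition 2.2.** A spectrum $\Lambda$ is **spaced** if its entries lie in $[1/K,K]$ and $\Lambda_j-\Lambda_{j+1}\ge1/(Km)$ for all $j$. The **roughness** of $\mu\in\mathbb R^m$ is the total variation of its spacings,
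$$R(\mu)=\sum_{j=3}^m|\mu_j-2\mu_{j-1}+\mu_{j-2}|.$$
We write $\mathcal S(\varepsilon)$ for the set of spaced spectra of roughness at most $\varepsilon$.

For example, let $\Lambda_j=F(j/m)$, where $F$ is the decreasing quantile function of a bounded density supported on a compact interval of $(0,\infty)$ and positive almost everywhere on it. This spectrum is spaced for large $K$, and
$$R(\Lambda)\le\int_0^{1-1/m}|F'(x+1/m)-F'(x)|\,dx\to0.$$
The roughness is $O(1/m)$ if $F'$ has bounded variation. It is $O(m^{-2/3})$ for the quantiles of a Marchenko–Pastur law with ratio below $1$.

**Definition 2.3.** Let $\operatorname{sp}$ denote the decreasing vector of eigenvalues. For $P'\in\mathcal P$, put
$$R_\ell(P')=R\big(\operatorname{sp}(P'^{-1}\hat\Sigma_\ell)\big),\qquad T=\min_{P'\in\mathcal P}\ \max_{\ell\le L}R_\ell(P').$$
The **least roughness estimator** $\hat P$ is a measurable minimizer.

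Note that $R_\ell(P_\ell)=R(\Lambda_\ell)$. Neither $T$ nor $\hat P$ uses the spectra or $\varepsilon$.

Throughout, $c$ and $C$ are positive constants that depend only on $k,L,K$ and may change from line to line. Except in Theorem 3.3 and Lemma 4.5, $m$ exceeds such a constant. "With high probability" means with probability at least $1-e^{-c\sqrt m}$.

### 2.2 The case of $k=1$

**Theorem 2.1.** *Let $k=1$, $L=2$ and $1/m\le\varepsilon\le1$. Suppose $P_1,P_2\in\mathcal P$ and $\Lambda_1,\Lambda_2\in\mathcal S(\varepsilon)$. Reject $\mathrm H_0:P_1=P_2$ when $T>\varepsilon$.*

1. *Under $\mathrm H_0$ the test never rejects, and $\|\hat P-P_1\|\le C\varepsilon$ with high probability.*
2. *If $\|P_1-P_2\|>C\varepsilon$, the test rejects with high probability.*

### 2.3 Generalization

For a perturbation $P$ common to all populations, define the minimax error
$$\mathcal E=\inf_{\tilde P}\ \sup_{P\in\mathcal P,\ \Lambda_1,\dots,\Lambda_L\in\mathcal S(\varepsilon)}\mathrm E\|\tilde P-P\|,$$
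where the infimum runs over all estimators.

**Theorem 2.2.** *Let $1/m\le\varepsilon\le1$.*

1. *If $L>k$, then $c\varepsilon\le\mathcal E\le C\varepsilon$, and $\hat P$ attains the upper bound. Theorem 2.1 holds for $\mathrm H_0:P_1=\dots=P_L$, with the distance $\max_{\ell,\ell'}\|P_\ell-P_{\ell'}\|$.*
2. *If $L<k$, then $\mathcal E\ge c$.*

(Proofs in Appendix A.4.)

Two populations with smooth spectra therefore determine one spike asymptotically, but not three.

### 2.4 Comparison with existing tests

The tests $T_1,T_2,T_3$ of Mariétan and Morgenthaler (2020b) require distinct, detectable spikes. Their estimates of the $\theta_s$ fluctuate on the scale $m^{-1/2}$. For bounded spikes, their filtered covariance matrix has an error of order $1$, because the sample eigenvectors are inconsistent. When $L>k$ and the spectra have roughness $O(1/m)$, the whole matrix $\hat P$ has error $O(1/m)$.

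Smoothness is a real restriction, and some such restriction is necessary. Take two Gaussian samples of size $n$, with $m/n\to\gamma$, and one spike with $\theta-1<\sqrt{\gamma/2}$. Onatski, Moreira and Hallin (2013, Theorem 7) show that the eigenvalue laws with and without a spike are mutually contiguous below the threshold. For a uniformly random direction, the likelihood ratio depends only on the eigenvalues. Apply this to the pooled sample and to each sample separately. It follows that no test distinguishes a common direction from two independent directions with vanishing error.

## 3. Theorems

### 3.1 Notation and definition

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. We use two classical facts.

- **(F1)** Let $H,H'$ be symmetric with $\operatorname{rank}(H-H')\le r$. Their numbers of eigenvalues in any half-line differ by at most $r$, and $\|\operatorname{sp}H-\operatorname{sp}H'\|_1\le r\|H-H'\|$ (Bhatia, 1997, Chapter III).
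- **(F2)** For $p_l\ge0$, real $x_l$ and $a>0$, the set $\{x\in\mathbb R:|\sum_lp_l/(x-x_l)|>a\}$ has length $2\sum_lp_l/a$. This is Boole's identity (see Loomis, 1946).

Since $|R(\mu)-R(\mu')|\le4\|\mu-\mu'\|_1$, applying (F1) to $\hat\Sigma_\ell^{1/2}P'^{-1}\hat\Sigma_\ell^{1/2}$ gives
$$|R_\ell(P')-R_\ell(P'')|\le C\|P'-P''\|\tag{3.1}$$
for $P_\ell,P',P''\in\mathcal P$ and spaced $\Lambda_\ell$.

### 3.2 Recovery Theorem

**Theorem 3.1.** *Let $L>k$ and $1/m\le\varepsilon\le1$. Suppose $P_1,\dots,P_L\in\mathcal P$ and the spectra are spaced. With high probability, every $P'\in\mathcal P$ with $\max_\ell R_\ell(P')\le\varepsilon$ satisfies*
$$\boxed{\max_\ell\|P'-P_\ell\|\le C\varepsilon.}$$

(Proof in Appendix A.2.)

### 3.3 Lower Bound Theorem

**Theorem 3.2.** *Let $1/m\le\varepsilon\le1$, and let the perturbation $P$ be common to all populations.*

1. *There is a prior on $\mathcal P\times\mathcal S(\varepsilon)^L$ under which every estimator satisfies $\|\tilde P-P\|\ge c\varepsilon$ with high probability.*
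2. *If $L<k$, there is such a prior under which every estimator satisfies $\|\tilde P-P\|\ge c$ with high probability.*

(Proof in Appendix A.3.)

### 3.4 Exact Recovery Theorem

When the spectra are known, the question has an exact answer in every dimension.

**Theorem 3.3.** *Let $1\le k<m$, and suppose that each $\Lambda_\ell$ is known and has distinct positive entries. There is an estimator that equals $P$ almost surely, for every common perturbation $P$ of order $k$ with all $\theta_s>1$, if and only if*
$$\boxed{(L-k)(m-1)+\tfrac12(k-1)(k-2)>0.}$$

(Proof in Appendix A.5.)

**Remark 3.1.** For two populations the condition holds only when $k=1$. For large $m$, the smallest sufficient $L$ is $k+1$ if $k\le2$, and $k$ if $k\ge3$.

## 4. Tools for the proofs

### 4.1 Small Ball Theorem

Consider one population, with $P\in\mathcal P$ and spaced $\Lambda$. Let $o_1,\dots,o_m$ be the columns of $O$. For a candidate $P'\in\mathcal P$, put $D=P^{1/2}P'^{-1}P^{1/2}-I$. Then
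$$\operatorname{sp}(P'^{-1}\hat\Sigma)=\operatorname{sp}\big(\Lambda+\Lambda^{1/2}O^\top DO\Lambda^{1/2}\big),\tag{4.1}$$
$$\operatorname{rank}D\le2k,\qquad K^{-2}\|P'-P\|\le\|D\|\le K\min(1,\|P'-P\|).\tag{4.2}$$
Let $\mathcal T$ be the event that, for every unit vector $u$ in the range of $P-I$ and every $s\ge m^{-1/4}$,
$$\#\{i:|\langle u,o_i\rangle|\le s/\sqrt m\}\le3sm.$$
This event does not depend on $P'$.

**Theorem 4.1.** *For every $P'\in\mathcal P\setminus\{P\}$ and every $\varepsilon\ge1/m$,*
$$\Pr\Big(\mathcal T\cap\big\{R(\operatorname{sp}(P'^{-1}\hat\Sigma))\le\varepsilon\big\}\Big)\le\Big(\frac{C\varepsilon}{\|P'-P\|}\Big)^m.$$

(Proof in Appendix A.1.)

### 4.2 Lemmas for the Small Ball Theorem

The first lemma says that a wrong candidate acts on almost every eigenvector of the noise.

**Lemma 4.1.** *The event $\mathcal T$ has high probability. On it, for all $P'\in\mathcal P\setminus\{P\}$ and $m^{-1/4}\le s\le1$,*
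$$\#\{i:|Do_i|\le s^3\|D\|/\sqrt m\}\le Csm.$$

For the next two lemmas, let $r=2k$. Let $A$ be a symmetric $r\times r$ matrix with $0<\|A\|\le K$, and let $V$ be an $m\times r$ matrix with rows $v_i^\top$. Denote the ordered eigenpairs of $H=\Lambda+VAV^\top$ by $(\mu_j,\omega_j)$, and put
$$y_j=AV^\top\omega_j.$$
The gradient of a simple eigenvalue $\mu_j$ with respect to $V$ has norm $2|y_j|$.

**Lemma 4.2.** *If $\|V\|_F^2\le4rK$, $0<s\le1$ and $0<\sigma\le s/4$, then*
$$\#\Big\{j:|y_j|\le\frac{\sigma}{\sqrt m}\Big\}\le Csm+C\,\#\Big\{i:|Av_i|\le\frac{C\sigma}{s\sqrt m}\Big\}.$$

**Lemma 4.3.** *Let $V=\Lambda^{1/2}G$, where $G$ has independent $N(0,1/m)$ entries. For every set $J$ of $n$ indices and every Borel set $E\subset\mathbb R^J$,*
$$\mathrm E\Big[\mathbf 1\{\mu_J\in E\}\prod_{j\in J}|y_j|\Big]\le C^mm^{n/2}\operatorname{vol}(E).$$

(Proofs in Appendix A.1.)

### 4.3 Lemmas for counting dimensions

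**Lemma 4.4.** *Let $P=I+B_0B_0^\top\in\mathcal P$, with $B_0$ of size $m\times k$. Every $P'\in\mathcal P$ can be written $I+BB^\top$ with $\|B-B_0\|_F\le C\|P'-P\|$.*

**Lemma 4.5.** *Let $\Lambda$ have distinct positive entries, and let $Q$ be positive definite and not scalar. The set $\{O:\operatorname{sp}(QO\Lambda O^\top)=\Lambda\}$ has codimension at least $m-1$ in the orthogonal group.*

(Proofs in Appendices A.2 and A.5.)

## 5. Conclusion

The invariance in $k$ of the leading eigenpairs does not extend to the information in the whole matrices. With unknown smooth spectra, $k+1$ populations determine a perturbation of order $k$ at the optimal rate, and $k-1$ populations do not determine it consistently. The results have three limitations.

- For unknown spectra, we have not settled the borderline $L=k$.
- The estimator solves a nonconvex problem, and we give no efficient algorithm for it.
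- The lower bounds concern estimation. When $L<k$, equality of detectable perturbations can still be tested through their leading eigenpairs.

## Appendix A. Proofs

### A.1 Small Ball Theorem

**Proof of Lemma 4.1.** Let $U=(u_1,\dots,u_k)$. The matrix $O^\top U$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has independent standard Gaussian rows $\gamma_i\in\mathbb R^k$. With high probability $\|\Gamma\|\le2\sqrt m$. In that case $|\langle u,o_i\rangle|\le s/\sqrt m$ implies $|\langle b,\gamma_i\rangle|\le2s$, for a unit vector $b$ that does not depend on $i$.

Such a slab has Gaussian measure at most $2s$, and slabs in $\mathbb R^k$ have finite Vapnik–Chervonenkis dimension. The probability that the empirical and Gaussian measures of some slab differ by more than $\eta$ is therefore at most $m^Ce^{-m\eta^2/32}$ (Devroye, Györfi and Lugosi, 1996, Chapters 12–13). Taking $\eta=m^{-1/4}$ proves the first claim.

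For the second claim, put $t=\|D\|$ and write $D=N-N'$, where
$$N=P-I,\qquad N'=P^{1/2}(I-P'^{-1})P^{1/2}.$$
Both matrices have rank $k$ and norm at most $K$. Let $\Pi,\Pi'$ be the projections on their ranges. We may assume $K^2s^2\le1/2$, since otherwise the claim is trivial.

*Case 1: $\|N(I-\Pi')\|\ge s^2t$.* There is a unit vector $x\in\ker N'$ with $Dx=Nx=au$, where $a\ge s^2t$ and $u$ is a unit vector in the range of $N$. Then $|Do_i|\ge s^2t|\langle u,o_i\rangle|$, so the count is at most $3sm$.

*Case 2: $\|N(I-\Pi')\|<s^2t$.* The nonzero eigenvalues of $N$ are at least $1/K$, and the two projections have equal rank. Hence
$$\|(I-\Pi)\Pi'\|=\|\Pi(I-\Pi')\|\le Ks^2t,\qquad\|(I-\Pi)D\|=\|(I-\Pi)N'\|\le K^2s^2t.$$
Take a unit vector $x$ with $Dx=\pm tx$. Then $|(I-\Pi)x|\le K^2s^2$, $|\Pi x|\ge1/2$ and $|Do_i|\ge t|\langle x,o_i\rangle|$. At most $K^4s^2m$ indices have $|\langle(I-\Pi)x,o_i\rangle|>s/\sqrt m$. Every other index in the count satisfies $|\langle u,o_i\rangle|\le4s/\sqrt m$, with $u=\Pi x/|\Pi x|$. There are at most $12sm$ of these. ∎

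**Proof of Lemma 4.2.** Put $T_i(x)=\sum_{l\ne i}v_lv_l^\top/(x-\Lambda_l)$.

**A.** We show that all but $Csm$ indices $i$ satisfy
$$|v_i|^2\le\frac1{sm},\qquad\sum_{l\ne i}\frac{|v_l|^2}{(\Lambda_i-\Lambda_l)^2}\le\frac ms,\qquad\|T_i(\Lambda_i)\|\le\frac Cs.\tag{A.1}$$
Since $\Lambda$ is spaced, the first two left sides sum over $i$ to at most $C$ and $Cm^2$. Markov's inequality gives the first two conditions.

Suppose that $i$ satisfies them. If $\Lambda_i$ is an entry of $\Lambda$ nearest to $x$, then $|x-\Lambda_l|\ge|\Lambda_i-\Lambda_l|/2$ for $l\ne i$, and so
$$\|T_i(x)-T_i(\Lambda_i)\|\le2|x-\Lambda_i|\,m/s.\tag{A.2}$$
Fix a unit vector $e\in\mathbb R^r$ and let $f(x)=\sum_l\langle e,v_l\rangle^2/(x-\Lambda_l)$. On the interval $\Lambda_i+[1/(4Km),1/(2Km)]$ we have
$$|f(x)-e^\top T_i(\Lambda_i)e|\le5K/s.$$
If $|e^\top T_i(\Lambda_i)e|>6K/s$, then $|f|>1/s$ throughout this interval. The intervals are disjoint, so by (F2) this happens for at most $Csm$ indices. Letting $e$ run through the coordinate vectors and their normalized pairwise sums gives the third condition.

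**B.** Assign to each $j$ an index $i$ for which $\Lambda_i$ is nearest to $\mu_j$. By (F1), each $i$ is assigned at most $2r+1$ times. Suppose that $|y_j|\le\sigma/\sqrt m$ and that the assigned $i$ satisfies (A.1). The eigenvector equation reads
$$(\mu_j-\Lambda_l)\,\omega_{jl}=\langle v_l,y_j\rangle.$$
It gives $\sum_{l\ne i}\omega_{jl}^2\le4\sigma^2/s\le1/4$. Thus $|\omega_{ji}|\ge1/2$ and $|\mu_j-\Lambda_i|\le2|v_i||y_j|\le1/m$. By (A.2), $\|T_i(\mu_j)\|\le C/s$. Finally,
$$y_j=\omega_{ji}Av_i+AT_i(\mu_j)y_j,$$
so $|Av_i|\le C|y_j|/s$. The lemma follows. ∎

**Proof of Lemma 4.3.** The spectrum of $H$ is almost surely simple, because its discriminant is a polynomial in $V$ that does not vanish at $0$.

Fix a unit vector $e\in\mathbb R^r$ with $\alpha=e^\top Ae\ne0$. Write $V=V_0+he^\top$, where $h=Ve\sim N(0,\Lambda/m)$ is independent of $V_0$, and condition on $V_0$. Completing the square gives
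$$H=M+\alpha bb^\top,\qquad b=h+V_0Ae/\alpha,$$
where $M$ depends only on $V_0$. We use the coordinates of $b$ in an eigenbasis of $M$.

The gradients $\nabla_b\mu_j=2\langle e,y_j\rangle\omega_j$ are orthogonal. By the Cauchy–Binet formula,
$$\prod_{j\in J}2|\langle e,y_j\rangle|\le\sum_{\#\mathcal I=n}\Big|\det\frac{\partial\mu_J}{\partial b_{\mathcal I}}\Big|.\tag{A.3}$$

Fix $\mathcal I$ and the coordinates of $b$ outside $\mathcal I$. We claim that each value of $\mu_J$ has at most $2^n$ preimages $b_{\mathcal I}$ at which the spectrum is simple and the determinant is nonzero. The polynomial $\chi(x)=\det(xI-H)$ is affine in the squares $b_i^2$. For given $\mu_J$, the conditions $\chi(\mu_j)=0$, $j\in J$, are thus $n$ linear equations in $(b_i^2)_{i\in\mathcal I}$. Their matrix $(a_{ji})$ does not depend on $b_{\mathcal I}$, and
$$\partial\mu_j/\partial b_i=-2b_ia_{ji}/\chi'(\mu_j).$$
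If one such preimage exists, this matrix is invertible. The squares are then determined, which proves the claim.

The conditional covariance of $b_{\mathcal I}$ is at least $I/(Km)$, so its conditional density is at most $(Km)^{n/2}$. The change of variables formula and (A.3) give
$$\mathrm E\Big[\mathbf 1\{\mu_J\in E\}\prod_{j\in J}|\langle e,y_j\rangle|\Big]\le2^m(Km)^{n/2}\operatorname{vol}(E).$$

Now average over $e$ uniform on the sphere, noting that $\alpha\ne0$ almost everywhere. The mean of $\log|\langle e,y\rangle|$ is $\log|y|-C$. By Jensen's inequality, the mean of the product is at least $e^{-Cn}\prod_J|y_j|$. ∎

**Proof of Theorem 4.1.** We may assume $\varepsilon\le1$, since $\|P'-P\|\le K$. Put $t=\|D\|$.

**A. Gaussian frame.** Write $D=ZAZ^\top$, where $Z$ has $r=2k$ orthonormal columns and $\|A\|=t$. Let $\Xi$ be positive definite and independent of $O$, with $m\Xi^2$ a standard $r\times r$ Wishart matrix with $m$ degrees of freedom. By the polar decomposition, $G=O^\top Z\Xi$ has independent $N(0,1/m)$ entries. Put $V=\Lambda^{1/2}G$.

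The event $\mathcal G=\{\|\Xi-I\|\le1/m\}$ is independent of $O$. The Wishart density and Stirling's formula give $\Pr(\mathcal G)\ge c^m$. It is therefore enough to bound the probability that $\mathcal G$ and the event of the theorem both occur. Assume that they do. By (4.1) and (F1),
$$R(\mu)\le\varepsilon+C/m\le C\varepsilon,\qquad\|\mu\|_\infty\le C.\tag{A.4}$$
Moreover, $\|V\|_F^2\le4rK$ and $|Av_i|\ge K^{-1/2}(|Do_i|-t/m)$.

**B. Product of the gradients.** Let $(\log m)^{-2}\le s\le1$ and $\sigma=c_1s^4t$, with $c_1$ a small constant. Then $|Av_i|\le C\sigma/(s\sqrt m)$ implies $|Do_i|\le s^3t/\sqrt m$. Lemmas 4.1 and 4.2 give, for some $C_1\ge1$,
$$\#\{j:|y_j|\le c_1s^4t/\sqrt m\}\le C_1sm.$$
Put $q=\lceil m/\log m\rceil$ and $n=m-q$. For $p>q$, the choice $s=p/(2C_1m)$ shows that the $p$th smallest $|y_j|$ is at least $c(p/m)^4t/\sqrt m$. Since $m!\ge(m/e)^m$, some set $J$ of $n$ indices satisfies
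$$\prod_{j\in J}|y_j|\ge c^m(t/\sqrt m)^n.\tag{A.5}$$

**C. Volume of the smooth spectra.** Fix $J$, and let $E_J$ be the projection on $\mathbb R^J$ of the set (A.4). Let $n'$ count the $j\in J$ with $j-1,j-2\in J$, so that $n-n'\le2q+2$. Replacing these coordinates by their second differences is a triangular map of determinant $1$. Hence
$$\operatorname{vol}(E_J)\le(2C)^{n-n'}\frac{(2C\varepsilon)^{n'}}{n'!}\le C^m(\varepsilon/m)^{n'}\le C^m(\varepsilon/m)^n.$$
The last step uses $m/\varepsilon\le m^2$ and $m^q\le C^m$.

By Lemma 4.3 and Markov's inequality, the probability that (A.5) holds and $\mu_J\in E_J$ is at most $C^m(\varepsilon/t)^n$. There are at most $2^m$ sets $J$, and $(t/\varepsilon)^q\le(Km)^q\le C^m$. The total is at most $(C\varepsilon/t)^m$, and (4.2) completes the proof. ∎

### A.2 Recovery Theorem

**Proof of Lemma 4.4.** After multiplying on the right by an orthogonal matrix, we may assume $B_0=U\operatorname{diag}(\sqrt{\theta_s-1})$. If $\|P'-P\|>1/(2K)$, any factor $B$ will do. Otherwise put $X=P'-I$. Then $U^\top XU\succeq I/(2K)$. Since $X$ has rank $k$, the matrix
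$$B=XU(U^\top XU)^{-1/2}$$
satisfies $BB^\top=X$. This expression is Lipschitz in $X$ on the stated range, and equals $B_0$ when $P'=P$. ∎

**Proof of Theorem 3.1.** Let $\mathcal T_*$ be the intersection of the events $\mathcal T$ of the $L$ populations. Let $a\ge1$ be a constant to be chosen. For $\ell\le L$ and $t=2^ja\varepsilon$, $j\ge0$, define
$$\mathcal A_{\ell,t}=\Big\{P'\in\mathcal P:\ t\le\|P'-P_\ell\|=\min_{\ell'}\|P'-P_{\ell'}\|\le2t\Big\}.$$
Take a maximal $\varepsilon$-separated subset of $\mathcal A_{\ell,t}$. By Lemma 4.4, its factors $B$ are $c\varepsilon$-separated points in a ball of radius $Ct$ in $\mathbb R^{km}$. It therefore has at most $(Ct/\varepsilon)^{km}$ elements.

If a point of $\mathcal A_{\ell,t}$ has all $L$ roughnesses at most $\varepsilon$, then by (3.1) a point of the net has all of them at most $C\varepsilon$. By independence and Theorem 4.1, the probability that this occurs together with $\mathcal T_*$ is at most
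$$(Ct/\varepsilon)^{km}(C\varepsilon/t)^{Lm}\le(C_2\varepsilon/t)^m,$$
because $L>k$. Choose $a=4\max(C_2,1)$ and sum over $\ell$ and $t$. With high probability, every $P'$ as in the theorem lies within $a\varepsilon$ of some $P_\ell$.

For that $\ell$, (3.1) gives $R_{\ell'}(P_\ell)\le(1+Ca)\varepsilon$ for all $\ell'$. Apply Theorem 4.1 to each of the deterministic pairs $(P_\ell,P_{\ell'})$. If $a'$ is a large constant, then with high probability this inequality fails for every pair with $\|P_\ell-P_{\ell'}\|>a'\varepsilon$. Hence $P'$ lies within $(a+a')\varepsilon$ of every $P_{\ell'}$. ∎

### A.3 Lower Bound Theorem

**Proof of Theorem 3.2.**

**A. The prior.** Put $\Lambda_j^0=3/2-j/m$ and
$$\mathcal B=\{\Lambda:\|\Lambda-\Lambda^0\|_\infty\le\varepsilon/(4m)\}\subset\mathcal S(\varepsilon).$$
Draw the $W_\ell$ independently and uniformly from the symmetric matrices with spectrum in $\mathcal B$. By Weyl's integration formula, this set has volume $v=\kappa_m\int_{\mathcal B}\Delta$, where $\Delta(\mu)=\prod_{i<j}(\mu_i-\mu_j)$ and $\kappa_m$ depends only on $m$. Given their spectra, the $W_\ell$ have Haar eigenvectors.

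Fix an $m\times k$ matrix $U_0$ with orthonormal columns, and $\rho\in[\varepsilon/2,1/2]$. Independently, draw $P=I+BB^\top$ with $B$ uniform in the Frobenius ball of radius $\rho$ around $U_0$. Then $P\in\mathcal P$. Call its law $\pi$, and put $P_0=I+U_0U_0^\top$.

Two factors of the same perturbation differ by a $k\times k$ orthogonal matrix. Covering that group at scale $t$ and using Lemma 4.4, we obtain, for $m^{-2}\le t\le2$,
$$\pi\{P':\|P'-P\|\le t\}\le(C/t)^{k^2}(Ct/\rho)^{km}\le(Ct/\rho)^{km}.\tag{A.6}$$

**B. The range of the data.** By (4.1), (4.2) and (F1), $\operatorname{sp}(P_0^{-1}\hat\Sigma_\ell)$ belongs to the set $\mathcal B'$ of decreasing vectors $\mu=\Lambda^0+e$ such that
$$\|e\|_1\le C\rho,\qquad|e_j|\le C/m\quad\text{for }2k<j\le m-2k.$$
We claim that $\Delta\le C^m\Delta(\Lambda^0)$ on $\mathcal B'$, and $\Delta\ge c^m\Delta(\Lambda^0)$ on $\mathcal B$. Write
$$\frac{\Delta(\mu)}{\Delta(\Lambda^0)}=\prod_{i<j}(1+x_{ij}),\qquad x_{ij}=\frac{m(e_i-e_j)}{j-i}.$$
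Over any $n$ consecutive indices with $|e_i|\le C/m$,
$$\Big|\sum_{i<j}x_{ij}\Big|=\Big|\sum_ime_i\sum_{j\ne i}\frac1{j-i}\Big|\le C\sum_{i=1}^n\Big(1+\Big|\log\frac{i}{n+1-i}\Big|\Big)\le Cm.$$
On $\mathcal B$ we have $|x_{ij}|\le1/(2|i-j|)$, and $\log(1+x)\ge x-x^2$ gives the lower bound. On $\mathcal B'$, use $1+x\le e^x$ for the pairs of inner indices. Each of the $4k$ outer indices $i$ contributes at most $\prod_{j\ne i}(Cm/|i-j|)\le C^m$. This proves the claim.

We have $\operatorname{vol}\mathcal B'\le(C\rho/m)^m$ and $\operatorname{vol}\mathcal B=(\varepsilon/(2m))^m$. The map $X\mapsto P_0^{1/2}XP_0^{1/2}$ has Jacobian $(\det P_0)^{(m+1)/2}\le C^m$. The data therefore lie in a fixed set of volume at most
$$v_*=v^L(C\rho/\varepsilon)^{Lm}.$$

**C. The posterior.** By B, the marginal density of the data, evaluated at the data, is at least $2^{-m}/v_*$ outside an event of probability $2^{-m}$. The likelihood of $P'$ is at most $v^{-L}$, because $\det P'\ge1$. It vanishes outside
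$$\mathcal F=\{P':\max_\ell R_\ell(P')\le\varepsilon\}.$$
Outside the exceptional event, the posterior mass within distance $\tau$ of the true $P$ is thus at most
$$(C\rho/\varepsilon)^{Lm}\,\pi\{P'\in\mathcal F:\|P'-P\|\le\tau\}.\tag{A.7}$$

For part 1, take $\rho=\varepsilon/2$. By (A.6), the quantity (A.7) is at most $(C\tau/\varepsilon)^{km}$. This is at most $2^{-m}$ when $\tau$ is a small constant times $\varepsilon$.

For part 2, take $\rho=1/2$, and let $\tau\le1$ be a small constant. By part 1 we may assume $\varepsilon\le\tau$. Condition on $P$ and the spectra, and split the ball into dyadic shells. By Fubini's theorem, Theorem 4.1 and (A.6), the expectation on $\mathcal T_*$ of the prior mass in (A.7) is at most
$$(C\varepsilon)^{km}+\sum_{j\ge0:\ t=2^j\varepsilon\le\tau}(Ct)^{km}(C\varepsilon/t)^{Lm}\le C^m\varepsilon^{Lm}\tau^m.$$
Here we used $k>L$. The expectation of (A.7) on $\mathcal T_*$ is therefore at most $(C\tau)^m\le2^{-m}$.

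**D. Conclusion.** Let $P^\sharp$ be a posterior draw, conditionally independent of $P$ given the data. In both cases, step C gives $\Pr(\|P^\sharp-P\|\le\tau)\le e^{-c\sqrt m}$. For any estimator $\tilde P$, Jensen's inequality and the triangle inequality give
$$\Pr(\|\tilde P-P\|\le\tau/2)^2\le\Pr\big(\|\tilde P-P\|\le\tau/2,\ \|\tilde P-P^\sharp\|\le\tau/2\big)\le e^{-c\sqrt m}.\qquad∎$$

### A.4 Statistical test

**Proof of Theorems 2.1 and 2.2.** Let $L>k$. Under $\mathrm H_0$, the true perturbation shows that $T\le\varepsilon$. Whenever $T\le\varepsilon$, the event of Theorem 3.1 places $\hat P$ within $C\varepsilon$ of every $P_\ell$. This proves the statements about the test, and gives
$$\mathrm E\|\hat P-P\|\le C\varepsilon+Ke^{-c\sqrt m}\le C\varepsilon$$
under $\mathrm H_0$. The lower bounds follow from Theorem 3.2. ∎

### A.5 Exact Recovery Theorem

We use the dimension theory of semialgebraic sets (Bochnak, Coste and Roy, 1998).

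**Proof of Lemma 4.5.** Put $A=O^\top QO$ and $H=\Lambda^{1/2}A\Lambda^{1/2}$. On the set in question, $H$ has the simple spectrum $\Lambda$. Divide the set into finitely many pieces, according to the connected components of the graph with edges $\{i,j\}$ such that $A_{ij}\ne0$.

Consider a piece with $b$ components, which we call blocks. The map
$$O\mapsto(\text{off-block entries of }A,\ \operatorname{sp}H)$$
is smooth near the piece and constant on it. It suffices to show that its differential has rank at least $m-1$ at every point of the piece.

A tangent direction is an antisymmetric matrix $\Omega$, and it changes $A$ by $[A,\Omega]$. A block diagonal $\Omega$ leaves the off-block entries unchanged. The rank is therefore at least the sum of the two ranks below.

*Off-block $\Omega$, acting on the off-block entries.* Diagonalize each block of $A$. The rank is the number of pairs of unequal eigenvalues from different blocks. Join two blocks unless both are the same multiple of the identity. Since $A$ is not scalar, the resulting graph is connected. The rank is thus at least $b-1$.

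*Block diagonal $\Omega$, acting on the spectrum.* Any linear combination of the derivatives of the eigenvalues has the form $\operatorname{Tr}([X,A]\Omega)$, where $X=\Lambda^{1/2}f(H)\Lambda^{1/2}$ for a function $f$ on the spectrum of $H$. The commutator is antisymmetric and block diagonal. The combination therefore vanishes for all block diagonal $\Omega$ only if $XA=AX$.

Put $Y=Hf(H)$. Since $XA=\Lambda^{1/2}Y\Lambda^{-1/2}$, this condition says that $Y$ commutes with $\Lambda$, so $Y$ is diagonal. As $Y$ also commutes with $H$, it is constant on each block. The map $f\mapsto Y$ is injective, so such $f$ form a space of dimension at most $b$. The rank is thus at least $m-b$. ∎

**Proof of Theorem 3.3.** Fix $\delta>1$, and let $\mathcal M$ be the set of perturbations of order $k$ with determinant $\delta$. It is a smooth semialgebraic manifold of dimension
$$d=km-\tfrac12k(k-1)-1=k(m-1)-\tfrac12(k-1)(k-2).$$
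The condition of the theorem is $L(m-1)>d$.

**A. Sufficiency.** Let $P\in\mathcal M$ be the true perturbation. Call a perturbation $P'$ of order $k$ compatible if $\operatorname{sp}(P'^{-1}\hat\Sigma_\ell)=\Lambda_\ell$ for all $\ell$. Taking determinants shows that a compatible $P'$ lies in $\mathcal M$.

If $P'\ne P$, then $Q=P^{1/2}P'^{-1}P^{1/2}$ has determinant $1$ and differs from $I$, so it is not scalar. By Lemma 4.5, the rotations $(O_1,\dots,O_L)$ that make this $P'$ compatible form a set of codimension at least $L(m-1)$. The union of this semialgebraic family over $P'\in\mathcal M\setminus\{P\}$ has codimension at least $L(m-1)-d>0$, and hence probability zero. Almost surely, $P$ is the only compatible perturbation.

**B. Necessity.** Suppose $L(m-1)\le d$. Let $\mathcal O_\ell$ be the manifold of symmetric matrices with spectrum $\Lambda_\ell$, and put
$$\mathcal N=\prod_\ell\{S\succ0:\det S=\delta\det\Lambda_\ell\}.$$
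Consider the smooth semialgebraic map
$$\Psi:\mathcal M\times\prod_\ell\mathcal O_\ell\to\mathcal N,\qquad(P,(W_\ell))\mapsto(P^{1/2}W_\ell P^{1/2})_\ell.$$
The dimension of its source exceeds that of $\mathcal N$ by $d-L(m-1)\ge0$. An exact estimator would make $\Psi$ injective on a set of full measure.

Suppose first that the maximal rank of the differential is less than the dimension of the source. Near a point of maximal rank, $\Psi$ is then a projection with fibres of positive dimension, in suitable coordinates. Fubini's theorem rules out injectivity on a set of full measure.

In the remaining case the dimensions are equal, and the image of $\Psi$ has interior points. The closure of $\mathcal M$ is compact. It adds only perturbations of order below $k$, which form a set of dimension at most $d-(m-k+1)\le d-2$. The data arising from them form a compact semialgebraic set $\mathcal Z\subset\mathcal N$ of codimension at least $2$. Thus $\mathcal N\setminus\mathcal Z$ is connected, and $\Psi$ is proper over it.

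The parity of the number of preimages is therefore the same at all regular values in $\mathcal N\setminus\mathcal Z$. It is even, because the image of $\Psi$ is bounded and $\mathcal N$ is not. By Sard's theorem, the image contains a regular value outside $\mathcal Z$, and this value has at least two preimages. Two disjoint open sets are then mapped diffeomorphically onto the same open set. This again rules out injectivity on a set of full measure. ∎
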